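# The rhythmic capacity at onset of a rooted mixed-feedback network is linear in its minimum in-degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of mixed-feedback systems can be given a desired rhythm by shaping the leading eigenvector of its weight matrix. Rhythmic circuits, however, have a given wiring and must produce several rhythms. We ask how many rhythms a given digraph can hold when its signed edge weights and self-loops are the only design parameters. Suppose the digraph is rooted and every node has at least $12K$ in-neighbors. We prove that almost every choice of $K$ amplitude and phase profiles, with $K$ frequencies above the Hopf frequency of an isolated node, is then realized by $K$ coexisting, locally exponentially stable limit cycles of small amplitude. Their periods and first harmonics are exact. No further connectivity is needed, even if all $K$ rhythms must pass through a single edge. Conversely, such designs at the onset of oscillation require a rooted digraph with in-degree at least $2K-1$ at every node. At any amplitude, a network of $N$ nodes requires at least $K(2N-1)$ weights.

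## I. Introduction

Mixed-feedback systems combine fast positive with slow negative feedback, and they are standard building blocks of neuronal and neuromorphic rhythm generators. Such circuits rarely have a single task. One central pattern generator produces several gaits, each with its own period, amplitudes and phases, over wiring fixed by anatomy or hardware.

Juarez-Alvarez and Franci [1] introduced a tractable network of mixed-feedback systems. They showed that the leading eigenvector of its adjacency matrix determines the rhythm born at a Hopf bifurcation, a link that also underlies Iwasaki's harmonic balance method [2]. Their design produces one rhythm, is free to choose the graph, and guarantees stability when all amplitudes are equal. They leave open the design problem on a prescribed graph. We treat that problem for any number of rhythms and for unequal amplitudes.

Several lines of work bear on it. Ren and Iwasaki [3] give a synthesis method for distributed oscillator networks with several stable limit cycles. Scarpetta, Giacco and de Candia [4] observe numerically that sparse random networks approximately recall a number of phase patterns proportional to the degree. Aguilera and De Martino [5] find extensive capacity for dynamical attractors under Hebbian coupling. Honeycomb Kuramoto networks have exponentially many stable patterns [6], but the graph dictates which ones. The closest graph-theoretic result concerns static patterns: Lin, Wang, Chen, Fu and Han [7] show that a generic formation in $\mathbb R^d$ can be stabilized up to affine maps exactly when the digraph is $(d+1)$-rooted. This suggests that $K$ rhythms should require about $2K$ disjoint paths to each node. We show that one path suffices.

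The first and main contribution is a design theorem for every rooted digraph with minimum in-degree $\delta\ge 12K$. For almost all $K$ profiles and $K$ admissible frequencies, a single weight matrix produces all of them as locally stable limit cycles of small amplitude. To our knowledge, no earlier result guarantees a growing number of freely chosen rhythms on arbitrary rooted digraphs.

The second contribution is a converse. Together with the design theorem, it shows that the number of rhythms a rooted digraph can hold at the onset of oscillation satisfies
$$\lfloor \delta/12\rfloor\le \operatorname{cap}(G)\le(\delta+1)/2 .$$
Thus a local quantity determines the capacity up to constants, whatever the size and the bottlenecks of the network.

The third contribution is the eigenstructure assignment theorem behind the design. It makes $K$ prescribed complex modes dominant by static weights alone. It also controls the cubic coefficients that decide whether the corresponding limit cycles are stable.

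Sections II and III fix the notation and the model. Section IV formulates the problem and outlines the solution. Section V contains the combinatorial results, Section VI the spectral results, and Section VII the design and capacity theorems. Section VIII discusses limitations. All proofs are in the appendices.

## II. Mathematical preliminaries

Let $G=(V,E)$ be a loopless digraph on $V=\{1,\dots,N\}$, $N\ge2$. Let $\mathcal N_j$ consist of $j$ and its in-neighbors, and put $\delta=\min_j|\mathcal N_j|-1$. The space $\mathcal M(G)$ consists of the real matrices whose row $j$ is supported on $\mathcal N_j$. Self-weights are therefore allowed.

We write $A_j$ for row $j$ of a matrix $A$, and $A[T,Z]$ for its submatrix with rows $T$ and columns $Z$. We write $e_j$ for a unit row, $\mathbb R^Z$ for the real rows supported on $Z$, and $\odot$ for the entrywise product.

The following notions apply to any family of sets $\mathcal N_j\ni j$. Put $\mathcal N(U)=\bigcup_{j\in U}\mathcal N_j$.

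- A set $U$ is *closed* if $\mathcal N(U)=U$. The family is *rooted* if it has a smallest nonempty closed set. For a digraph, this means that some node has a directed path to every node.
- A set $U$ is *$n$-expanding* if $|\mathcal N(T)|\ge|T|+n$ for every nonempty $T\subseteq U$.
- A matrix with row $j$ supported on $\mathcal N_j$ is *typical* if every minor that does not vanish identically under these support constraints is nonzero.

The principal minors of a typical matrix are nonzero, and the ranks of its submatrices depend only on the family. Hall's marriage theorem gives the following fact.

**(H)** If $U$ is $n$-expanding and $|Z|=n$, the nodes $j\in U$ can be matched to distinct elements of $\mathcal N_j\setminus Z$. Hence a typical matrix with rows $U$ has full row rank after the columns $Z$ are deleted, and its kernel projects onto $\mathbb C^Z$.

Throughout, $m=2K$ and $\mathcal I=\{\pm1,\dots,\pm K\}$. Given *profiles* $w^1,\dots,w^K\in\mathbb C^N$, put $w^{-a}=\overline{w^a}$, and let $W$ be the $N\times m$ matrix with columns $w^l$, $l\in\mathcal I$. Also put
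$$z^{ab}=w^a\odot w^b\odot\overline{w^b}.$$
A property holds for *generic* profiles if it holds outside a proper real algebraic subset of $\mathbb C^{NK}$. We always include in genericity that all $m\times m$ minors of $W$ are nonzero.

## III. Mixed-feedback networks on a prescribed graph

We study the model of [1],
$$\dot x=-x-y+S(Bx),\qquad \dot y=\varepsilon(x-y),\qquad B\in\mathcal M(G).\tag{1}$$
In the notation of [1], $B=\alpha I+\beta A$. The parameter $\varepsilon\in(0,1)$ is fixed and need not be small. The smooth function $S$ acts entrywise and satisfies $S(u)=u-\frac\gamma3u^3+O(u^4)$ with $\gamma>0$, as $\tanh$ does.

Let $J$ be the Jacobian at the origin. Its characteristic polynomial is the product, over the eigenvalues $\mu$ of $B$, of
$$\nu^2+(1+\varepsilon-\mu)\nu+\varepsilon(2-\mu);$$
compare [1, Lemma 1]. The roots of this quadratic are the solutions of $\phi(\nu)=\mu$, where
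$$\phi(\nu)=\nu+1+\frac{\varepsilon}{\nu+\varepsilon}.$$
Let $\Omega$ be the open set of those $\mu$ for which both roots have negative real part. Let $\omega_0=\sqrt{\varepsilon(1-\varepsilon)}$ be the Hopf frequency of an isolated node.

**Lemma 1.** *The set $\Omega$ contains the half-plane $\operatorname{Re}\mu\le1$. For $\omega>\omega_0$:*

*a) $\operatorname{Im}\phi(\mathrm i\omega)$ is positive and strictly increasing in $\omega$.*

*b) The second root of $\phi(\nu)=\phi(\mathrm i\omega)$ has negative real part, and $\phi'(\mathrm i\omega)\ne0$.*

*c) If $\operatorname{Re}(\zeta/\phi'(\mathrm i\omega))<0$, then $\phi(\mathrm i\omega)+\eta\zeta+o(\eta)\in\Omega$ for small $\eta>0$.*

Given frequencies $\omega_1,\dots,\omega_K>\omega_0$, put $\mu_a=\phi(\mathrm i\omega_a)$, $\mu_{-a}=\overline{\mu_a}$ and $\Lambda=\operatorname{diag}(\mu_l)_{l\in\mathcal I}$.

## IV. Rhythmic capacity: problem formulation and results overview

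### A. Repertoires

We call a periodic solution *stable* if all but one of its Floquet multipliers, counted with multiplicity, lie inside the unit circle. This is local exponential orbital stability.

**Definition 1 (Repertoire).** A *repertoire* of size $K$ is a list of pairs $(w^a,\omega_a)\in\mathbb C^N\times(\omega_0,\infty)$, $a=1,\dots,K$. A matrix $B$ *stores* it if, for each $a$, system (1) has a stable solution of period $2\pi/\omega_a$ whose first harmonic
$$\hat x^a=\frac{\omega_a}{2\pi}\int_0^{2\pi/\omega_a}x^a(t)e^{-\mathrm i\omega_at}\,dt$$
is a nonzero multiple of $w^a$.

**Definition 2 (Capacity at onset).** The digraph $G$ *ignites* a repertoire if a bounded family $B_r\in\mathcal M(G)$, $0<r<r_0$, stores it through solutions with
$$\hat x^a=rw^a,\qquad x^a(t)=2r\operatorname{Re}(w^ae^{\mathrm i\omega_at})+o(r)\quad\text{uniformly in }t.\tag{2}$$
The *capacity* $\operatorname{cap}(G)$ is the largest $K\geq 0$ such that $G$ ignites almost every repertoire of size $K$.

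Frequencies below $\omega_0$ cannot be stable at onset, because the second root in Lemma 1b then has positive real part.

### B. Summary of results

A node with many inputs can form linear combinations of them that vanish on every target rhythm. High gain on such an error signal turns the node into a nearly instantaneous relay. This is the mechanism of [7]. It fails for a set of nodes with fewer than $m$ inputs, which cannot reconstruct $m$ signals instantaneously. Such a set must generate the missing signals itself, in the spirit of the internal model principle [8].

One cannot simply place these generators in well-connected parts of the graph, since there may be none. For example, take a $\delta$-ary tree of depth $\delta$ in which internal nodes listen to their children and leaves listen to all their ancestors. It has in-degree $\delta$ but no strongly 2-connected subgraph. Examples of this kind are familiar from Mader's work on digraphs.

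Section V instead finds, in any digraph of large in-degree, pairs of nodes that listen redundantly to common relays. It assigns one frequency to each pair so that every set with few inputs contains enough different frequencies. Section VI turns each pair, together with its relays, into an autonomous linear oscillator, and then locks all oscillators of the same frequency to one pacemaker. The remaining freedom in the pacemakers makes each rhythm suppress the others, which gives coexistence in Section VII.

## V. Pairs, relays and labels

**Lemma 2 (Pairs).** *Let $G$ be rooted with $\delta\ge6m$. There are disjoint pairs of nodes, with $F$ the set of unpaired nodes, and a set $T_p\subseteq F$ for each pair $p$, such that the following holds. Put $Y_p=\mathcal N(T_p\cup p)$, and let $L$ be typical for $(\mathcal N_i)_{i\in F}$. For $k\in p$, let $H_k\subseteq T_p$ index the rows of $L[T_p,Y_p\setminus\mathcal N_k]$ that lie in the span of its rows of smaller index. Define*
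$$\mathcal N'_k=H_k\cup\{k\}\ \text{ for paired }k,\qquad \mathcal N'_i=\mathcal N_i\ \text{ for }i\in F.$$

*a) For $k\in p$, the matrix $L[T_p,Y_p\setminus\mathcal N_k]$ has full column rank, and $|H_k|\ge3m$.*

*b) Deleting a suitable node of each pair from $V$ leaves a set that is $m$-expanding for $\mathcal N'$.*

*c) The family $\mathcal N'$ is rooted.*

We call the nodes of $F$ *relays*, and we fix this structure from now on.

**Lemma 3 (Labels).** *The paired nodes can be given labels $\lambda(k)\in\mathcal I$, opposite within each pair, such that*
$$|\mathcal N'(U)|+|\lambda(U\setminus F)|\ge|U|+m\qquad\text{for all nonempty }U\subseteq V.\tag{3}$$

In words, the inputs of a set and the distinct labels inside it always number at least $m$.

## VI. Assigning the dominant eigenstructure

Fix $B^0\in\mathcal M(G)$, a real matrix $L$ typical for $(\mathcal N_i)_{i\in F}$, and nonzero real numbers $d_i$. Give the relays the rows
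$$B_i=B_i^0+h_iL_i,\qquad h_i=d_i\kappa^{N+1-i},\qquad i\in F,\tag{4}$$
where $\kappa$ is large. The next lemma shows that the relays let a pair act as if it had access to all of $Y_p$.

**Lemma 4 (Relays).** *Let the profiles be generic, let $p=\{j,j'\}$ be a pair, and let $\sigma,\sigma'$ be a basis of $\mathbb C$ over $\mathbb R$. Let $\mu\in\mathbb C$, let $\psi$ be a complex row supported on $Y_p$, and let $g\in\sigma\mathbb R^{H_j}+\sigma'\mathbb R^{H_{j'}}$. For large $\kappa$ there are complex rows $g^\kappa$, supported on $T_p$, such that*
$$g^\kappa\to g,\qquad g^\kappa W=gW,\qquad \psi+g^\kappa(\mu I-B)\in\sigma\mathbb R^{\mathcal N_j}+\sigma'\mathbb R^{\mathcal N_{j'}}.$$
*Moreover, $gW$ takes every value in $\mathbb C^m$ as $g$ varies.*

Only the rows (4) of $B$ enter this statement.

**Theorem 1 (Dominance).** *Let $G$ be rooted with $\delta\ge12K$, and let the profiles be generic. For any distinct $\omega_1,\dots,\omega_K>\omega_0$ and any nonempty open set $\mathcal O\subseteq\mathbb C^{K\times K}$, there is $B\in\mathcal M(G)$, nonzero on every edge, such that:*

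*i) each $\mu_l$, $l\in\mathcal I$, is a simple eigenvalue with right eigenvector $w^l$;*

*ii) all other eigenvalues lie in $\Omega$;*

*iii) the left eigenvectors $v^a$ for $\mu_a$, normalized by $v^aw^a=1$, satisfy $[v^az^{ab}]_{a,b}\in\mathcal O$.*

By Lemma 1, $J$ then has the simple eigenvalues $\pm\mathrm i\omega_a$, and all its other eigenvalues have negative real part.

## VII. Designing coexisting rhythms

The competition between rhythms is governed by the coefficients
$$\Gamma_{ab}=\frac{\gamma\mu_a|\mu_b|^2}{\phi'(\mathrm i\omega_a)}\,v^az^{ab}.\tag{5}$$
The diagonal ones play the role of the Hopf coefficient of [1, Theorem 3], whose sign is left open there for unequal amplitudes. Theorem 1iii lets us place all of them as close as we like to any chosen values.

**Theorem 2 (Design).** *Let $G$ be rooted with $\delta\ge12K$. Then $G$ ignites every repertoire of size $K$ with generic profiles and rationally independent frequencies. The matrices $B_r$ can be taken nonzero on every edge, and the error in (2) is $O(r^3)$.*

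These repertoires are dense. Symmetric gaits and other nongeneric targets can therefore be approximated to any accuracy. The theorem applies, for instance, to two complete digraphs on $12K+1$ nodes joined by a single edge.

**Theorem 3 (Capacity).**

*a) If $G$ is not rooted, then $\operatorname{cap}(G)=0$.*

*b) If $G$ is rooted, then $\lfloor\delta/12\rfloor\le\operatorname{cap}(G)\le(\delta+1)/2$.*

*c) If $K(2N-1)>|E|+N$, the repertoires of size $K$ stored by matrices in $\mathcal M(G)$ form a null set, whatever the amplitudes and waveforms.*

When all in-degrees equal $\delta$, part c) excludes every integer $K>(\delta+1)/2$. On rooted digraphs of this kind, the bounds in b) therefore also hold without the restriction to onset.

## VIII. Discussion

For rooted digraphs, the minimum in-degree determines the capacity at onset up to constants. Static patterns must be carried by disjoint paths, whereas rhythms of different frequencies can share one.

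The result has limits. Stability is local, and other attractors are not excluded. The weights have both signs and widely different sizes, and we give no uniform bound on them or on the admissible amplitude $r_0$. The lower bound says nothing when $\delta<12$, and we do not expect the constant $12$ to be optimal. The sharp constant, designs with bounded or sign-constrained weights, and estimates of the basins remain open.

## Appendix A. Some useful results

The first result is a variant of the general position arguments of [7] and [9].

**Lemma 5.** *Let $(\mathcal N_j)_{j\in U}$ be any family with $|\mathcal N_j|\ge m$. Let $I_j\subseteq\mathcal I$ be possibly empty sets such that*
$$|\mathcal N(T)|+\Big|\bigcup_{j\in T}I_j\Big|\ge|T|+m\qquad\text{for all nonempty }T\subseteq U.$$
*For generic profiles there is a complex matrix $L$, typical for this family, with $L_jw^l=0$ whenever $l\notin I_j$.*

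*Proof.* Append $m$ columns indexed by $\mathcal I$, and let $[L^0\ L^1]$ be typical for the supports $\mathcal N_j\sqcup I_j$. By (H), its kernel projects onto any $m$ coordinates. So some $m$ kernel vectors form a matrix with all maximal minors nonzero. After right multiplication by an invertible matrix, this matrix is $\binom{W^0}{I}$, and $L^0W^0=-L^1$.

Fix $m$-element sets $Z_j\subseteq\mathcal N_j$. For any complex $W$ with nonzero maximal minors, let $L(W)$ be the unique solution of $L(W)W=-L^1$ whose row $j$ agrees with $L^0_j$ outside $Z_j$. It is rational in $W$, and $L(W^0)=L^0$. Hence it is typical outside the zero set of a nonzero polynomial. Such a polynomial cannot vanish identically on the real subspace $w^{-a}=\overline{w^a}$. ∎

The second result is a form of the diagonal stabilization theorem of Fisher, Fuller and Ballantine [10], [11].

**Lemma 6.** *Let $A_\kappa\to A\in\mathbb C^{f\times f}$, where $A$ has nonzero leading principal minors $\Delta_1,\dots,\Delta_f$, and put $\Delta_0=1$. If $h_i\ne0$ and $h_{i+1}/h_i\to0$, then the eigenvalues of $\operatorname{diag}(h)A_\kappa$ are $(1+o(1))h_i\Delta_i/\Delta_{i-1}$.*

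*Proof.* The principal minors of order $i$ sum to $h_1\cdots h_i(\Delta_i+o(1))$. Evaluate the characteristic polynomial at $h_is$ and divide by $h_1\cdots h_{i-1}h_i^{f-i+1}$. The limit is $\pm s^{f-i}(\Delta_{i-1}s-\Delta_i)$, which gives one root of the stated form for each $i$. These $f$ roots have different orders of magnitude, so they are distinct. ∎

We also use first-order perturbation theory [12, Chapter II, Theorem 5.4].

**(P)** Let $\mu$ be a semisimple eigenvalue of $A$, with dual bases $v_p$ and $x_q$ of left and right eigenvectors. The eigenvalues of $A+\eta\Theta+o(\eta)$ near $\mu$ are $\mu+\eta\zeta+o(\eta)$, where $\zeta$ runs through the eigenvalues of $[v_p\Theta x_q]$ with multiplicity.

## Appendix B. Proofs of theorems

### Proof of Theorem 1

We take the profiles generic for the finitely many uses of Lemma 5 below. We also require that, for each $a$, the $4K$ vectors $w^b,\overline{w^b},z^{ab},\overline{z^{ab}}$ are independent on any $4K$ nodes. This is generic because their entries at a node are $4K$ distinct monomials in that node's profile values and their conjugates.

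Let $\mathcal P_a$ be the set of pairs with labels $\pm a$. Write such a pair as $p=(j,j')$ with $\lambda(j)=a$. By Lemma 2c, $\mathcal N'$ has a smallest nonempty closed set, and by (3) this set contains every label. Choose a *pacemaker* $p_a\in\mathcal P_a$ whose first node lies in it.

**Step 1: limiting rows.** We choose:

- for $i\in F$, a real row $L_i$ supported on $\mathcal N_i$ with $L_iW=0$;
- for $k\in p\in\mathcal P_a$, a real row $c_k$ supported on $\mathcal N'_k$ with $c_kw^l=0$ for $l\ne\pm a$;
- for $p=(j,j')\in\mathcal P_a\setminus\{p_a\}$, a complex row $\psi_p$ supported on $\mathcal N'_j$ with $\psi_pw^a=0$.

Let $M$ be the $N\times N$ matrix with rows $L_i$ and $c_k$. We claim that the following conditions hold on an open dense set of choices.

(C1) $M$ is typical for $\mathcal N'$.

(C2) For each $p=(j,j')\in\mathcal P_a$, the row $u_p=(c_jw^a)c_{j'}-(c_{j'}w^a)c_j$ satisfies $u_pw^{-a}\neq0$.

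(C3) For each $a$ and each $Q\subseteq\mathcal P_a\setminus\{p_a\}$, replacing $c_j,c_{j'}$ by $\psi_p,u_p$ for all $p\in Q$ leaves $M$ nonsingular.

Each condition says that certain polynomials do not vanish. The linear constraints on $L_i$ and $c_k$ are invariant under conjugation. It therefore suffices to satisfy each condition separately with complex rows.

Condition (C1) follows from (3) and Lemma 5, with $I_k=\{\lambda(k)\}$ for paired nodes and $I_i=\emptyset$ for relays. For (C2), take $c_jW=e_a$ and $c_{j'}W=e_{-a}$.

For (C3), change $I_j$ to $\mathcal I\setminus\{a\}$ for the first node $j$ of each pair in $Q$. We check the hypothesis of Lemma 5. Sets containing no such node are unaffected. A set containing one has at least $m-1$ labels, which suffices unless the set is closed. If it is closed, it contains the first node of $p_a$ and so has all $m$ labels.

Lemma 5 thus gives a nonsingular matrix. For $p\in Q$, take its rows $j$ and $j'$ as $\psi_p$ and $c_{j'}$. Then $c_{j'}w^a=0$, and choosing $c_jW=e_a$ gives $u_p=c_{j'}$. This proves the claim.

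By (C2), each $p\in\mathcal P_a$ has a unique combination
$$v_p=\sigma_pc_j+\sigma'_pc_{j'}\qquad\text{with }v_pW=e_a.$$
The rows $v_p$ and $\bar v_p$ are independent, so $\sigma_p,\sigma'_p$ form a real basis of $\mathbb C$. Also, $u_p$ is a nonzero multiple of $\bar v_p$, since both lie in the span of $c_j,c_{j'}$ and annihilate $w^a$. We impose one more condition.

(C4) $[v_{p_a}z^{ab}]\in\mathcal O$.

This condition is open. To see that it can be met, take $[t_{ab}]\in\mathcal O$. Since $|\mathcal N'_k|\ge4K$, the real rows of $p_a$ can be chosen with
$$c_jw^a=1,\qquad c_jz^{ab}=t_{ab},\qquad c_{j'}w^a=-\mathrm i,\qquad c_{j'}z^{ab}=-\mathrm it_{ab}.$$
Then $v_{p_a}=(c_j+\mathrm ic_{j'})/2$ and $v_{p_a}z^{ab}=t_{ab}$. So we can fix rows satisfying (C1)–(C4).

**Step 2: one oscillator per pair.** Since $|\mathcal N_j|\ge m$, there is $B^0\in\mathcal M(G)$ with $B^0W=W\Lambda$. Define the relay rows by (4), with $d_i$ to be chosen in Step 3.

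For $p=(j,j')\in\mathcal P_a$, write $v_p=\theta_p+g_p$, where
$$\theta_p=\sigma_pc_{jj}e_j+\sigma'_pc_{j'j'}e_{j'}.$$
The diagonal entries $c_{jj}$ and $c_{j'j'}$ are nonzero by (C1). Apply Lemma 4 with $g=g_p$, $\mu=\mu_a$ and $\psi=\mu_a\theta_p$. It shows that the equation
$$\theta_pB=\mu_a\theta_p+g_p^\kappa(\mu_aI-B)$$
defines real rows $B_j$ and $B_{j'}$ supported on $\mathcal N_j$ and $\mathcal N_{j'}$. We now have $B\in\mathcal M(G)$, and $v_p^\kappa=\theta_p+g_p^\kappa$ satisfies
$$v_p^\kappa B=\mu_av_p^\kappa,\qquad v_p^\kappa W=e_a,\qquad v_p^\kappa\to v_p .$$

The matrix $BW-W\Lambda$ has zero rows on $F$, and it is annihilated by every $v_p^\kappa$ and $\bar v_p^\kappa$. It is therefore annihilated by every $\theta_p$ and $\bar\theta_p$. Hence $BW=W\Lambda$.

**Step 3: the remaining eigenvalues.** The common kernel of all $v_p^\kappa$ and $\bar v_p^\kappa$ is invariant under $B$. It is a graph $x=X_\kappa x_F$ over the relay coordinates, and $X_\kappa$ converges to a real matrix $X$. In these coordinates $B$ acts as
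$$\operatorname{diag}(h_i)\,(LX+o(1)).$$
Here $LX$ is the Schur complement in $M$ of the block of paired nodes. It does not depend on the $d_i$, and its principal minors are nonzero by (C1).

By Lemma 6 we can choose the signs of the $d_i$ so that these $|F|$ eigenvalues have real parts tending to $-\infty$. For large $\kappa$ they lie in $\Omega$, and $\mu_a$ is semisimple of multiplicity $|\mathcal P_a|$.

**Step 4: locking to the pacemakers.** For $q\in\mathcal P_a$, let $x_q^\kappa$ be the right eigenvectors for $\mu_a$ dual to the $v_q^\kappa$. For all pairs $p$ and all $i\in F$, they satisfy
$$v_p^\kappa x_q^\kappa=\mathbf 1_{p=q},\qquad \bar v_p^\kappa x_q^\kappa=0,\qquad \big(L_i+h_i^{-1}(B_i^0-\mu_ae_i)\big)x_q^\kappa=0.$$
The coefficient matrix converges to the nonsingular matrix $\widetilde M$ with rows $v_p,\bar v_p,L_i$. So $x_q^\kappa$ converges to the corresponding column $x_q$ of $\widetilde M^{-1}$.

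By (C3), replacing $v_p$ by $\psi_p$ for $p\in Q$ leaves $\widetilde M$ nonsingular. Multiplying on the right by $\widetilde M^{-1}$ gives $\det[\psi_px_q]_{p,q\in Q}\ne0$. Thus all principal minors of
$$\Psi_a=[\psi_px_q]_{p,q\in\mathcal P_a\setminus\{p_a\}}$$
are nonzero. By Lemma 6 we can rescale the $\psi_p$ by complex constants so that every eigenvalue $\zeta$ of $\Psi_a$ satisfies
$$\operatorname{Re}\big(\zeta/\phi'(\mathrm i\omega_a)\big)<0.\tag{6}$$

Let $p\in\mathcal P_a\setminus\{p_a\}$. Since $\psi_pw^a=0$ and the $\mu_l$ are distinct, the last statement of Lemma 4 gives a row $g$ with $\psi_pW+gW(\mu_aI-\Lambda)=0$. The lemma then gives
$$\ell_p=\psi_p+g^\kappa(\mu_aI-B)\in\sigma_p\mathbb R^{\mathcal N_j}+\sigma'_p\mathbb R^{\mathcal N_{j'}}.$$
This row satisfies $\ell_pW=0$ and $\ell_px_q^\kappa=\psi_px_q^\kappa$ for $q\in\mathcal P_a$.

Define $\Theta\in\mathcal M(G)$ by $\theta_p\Theta=\ell_p$ for all pairs other than pacemakers, with all remaining rows zero. Then
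$$\Theta W=0,\qquad v_p^\kappa\Theta=\ell_p,\qquad v_{p_a}^\kappa\Theta=0.$$

Fix $\kappa$ so large that the conclusions of Step 3 hold, that (6) holds with $x_q^\kappa$ in place of $x_q$, and that (C4) holds for the $v_{p_a}^\kappa$. The matrix $[v_p^\kappa\Theta x_q^\kappa]_{p,q\in\mathcal P_a}$ has a zero row at $p_a$. Its eigenvalues are therefore $0$ and $|\mathcal P_a|-1$ numbers satisfying (6).

Consider $B+\eta\Theta$ for small $\eta>0$. By (P) and Lemma 1c, all but one copy of each $\mu_a$ move into $\Omega$, and likewise for the conjugates. The remaining copy stays at $\mu_a$, with right eigenvector $w^a$ and left eigenvector $v_{p_a}^\kappa$. So $B+\eta\Theta$ satisfies i)–iii).

Finally, i)–iii) are open conditions in the affine space $\{B\in\mathcal M(G):BW=W\Lambda\}$. No edge weight is constant on this space, because any $m+1$ rows of $W$ have a real linear relation with all coefficients nonzero. A small perturbation therefore makes every edge weight nonzero. ∎

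### Proof of Theorem 2

Take $B$ from Theorem 1, with $\mathcal O$ chosen so that the coefficients (5) satisfy $|\Gamma_{ab}-1|<1/3$. Then
$$\operatorname{Re}(\Gamma_{bb}-2\Gamma_{ba})<0\qquad\text{for all }a,b.\tag{7}$$

**Existence.** Let $\mathcal G_a$ be the Fourier multiplier $1/\phi(\mathrm ik\omega_a)$, $k\in\mathbb Z$, on real continuous $2\pi/\omega_a$-periodic functions. It is the periodic response of a stable, strictly proper linear system, so it is compact. Solutions of (1) with this period and weight matrix $B'$ correspond to solutions of $x=\mathcal G_aS(B'x)$.

Write $S(ru)/r=u+r^2\tilde S(r,u)$, where $\tilde S$ is smooth and $\tilde S(0,u)=-\gamma u^3/3$. Let $\Pi$ remove the harmonics $\pm1$. We seek $x^a=r(q^a+\xi^a)$ with $q^a=2\operatorname{Re}(w^ae^{\mathrm i\omega_at})$ and $\Pi\xi^a=\xi^a$. Applying $\Pi$ to the equation gives
$$(I-\mathcal G_aB')\xi^a=r^2\,\Pi\mathcal G_a\tilde S\big(r,B'(q^a+\xi^a)\big).$$

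By rational independence, $\mathrm ik\omega_a$ is not an eigenvalue of $J$ for $k\ne\pm1$. So $I-\mathcal G_aB$ is injective on the range of $\Pi$, and hence invertible there. The implicit function theorem gives a smooth solution $\xi^a(r,B')=O(r^2)$ near $(0,B)$.

The remaining first-harmonic equations are
$$\mu_aw^a=B'w^a-\gamma r^2\,(B'w^a)\odot(B'w^a)\odot\overline{B'w^a}+O(r^3),\qquad a=1,\dots,K.$$
The real-linear map $B'\mapsto(B'w^a)_a$ from $\mathcal M(G)$ to $\mathbb C^{NK}$ is onto, since $|\mathcal N_j|\ge m$. A second use of the implicit function theorem solves all $K$ equations at once, with
$$B_r=B+r^2B^{(2)}+O(r^3),\qquad B^{(2)}w^b=\gamma\mu_b|\mu_b|^2z^{bb}.$$
This gives (2) with error $O(r^3)$. For small $r$, every edge weight remains nonzero.

**Stability.** Fix $a$, and put $\tau=2\pi/\omega_a$ and $u(t)=Bq^a(t)$. The variational matrix along the $a$th solution is $J+r^2J_2(t)+O(r^3)$. The only nonzero block of $J_2$ is its upper left block,
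$$B^{(2)}-\gamma\operatorname{diag}(u\odot u)B.$$
The monodromy matrix is therefore
$$e^{\tau J}(I+r^2\Xi)+O(r^3),\qquad \Xi=\int_0^\tau e^{-tJ}J_2(t)e^{tJ}\,dt.$$

The right and left eigenvectors of $J$ for $\mathrm i\omega_b$ are
$$\Big(w^b,\ \tfrac{\varepsilon}{\varepsilon+\mathrm i\omega_b}w^b\Big)\qquad\text{and}\qquad\Big(v^b,\ \tfrac{-1}{\varepsilon+\mathrm i\omega_b}v^b\Big),$$
and their product is $\phi'(\mathrm i\omega_b)$. The mean of $u\odot u$ is $2|\mu_a|^2w^a\odot\overline{w^a}$. Hence the diagonal entry of $\Xi$ on this mode is $\tau(\Gamma_{bb}-2\Gamma_{ba})$. The entry on the conjugate mode is its conjugate.

For $b\ne a$, the eigenvalues $e^{\pm\mathrm i\omega_b\tau}$ of $e^{\tau J}$ are simple, by rational independence. By (P) and (7), the corresponding multipliers have modulus
$$1+r^2\tau\operatorname{Re}(\Gamma_{bb}-2\Gamma_{ba})+o(r^2)<1.$$

The eigenvalue $1$ is double and semisimple, and its first-order matrix has trace $-2\tau\operatorname{Re}\Gamma_{aa}$. One multiplier equals $1$ exactly, because (1) is autonomous. By (P), the other is $1-2r^2\tau\operatorname{Re}\Gamma_{aa}+o(r^2)$, which lies inside the unit circle.

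All remaining eigenvalues of $e^{\tau J}$ are already inside the unit circle. So all $K$ solutions are stable for small $r>0$. ∎

### Proof of Theorem 3

a) If $G$ is not rooted, it has two disjoint nonempty closed sets, and each carries an autonomous subsystem. If a profile has no zero entry, any solution realizing it is nonconstant on both. Each subsystem then contributes a multiplier $1$ to the block triangular monodromy matrix, so the solution is not stable.

b) The lower bound follows from Theorem 2. For the upper bound, suppose $G$ ignites a repertoire. The first harmonics of (1) give $\mu_aw^a=B_rw^a+o(1)$. A limit point $B$ of the $B_r$ thus satisfies $BW=W\Lambda$, so
$$W_j\Lambda\in\operatorname{span}\{W_k:k\in\mathcal N_j\}\qquad\text{for every }j.$$

Suppose $|\mathcal N_j|\le2K-1$. The rows $W_j$ and $W_j\Lambda$ are independent when $w^1_j\ne0$, because $\mu_1$ is not real. The other rows $W_k$, at most $2K-2$ of them, vary freely in a real space of dimension $2K$. For almost every repertoire all these rows are independent, which contradicts the inclusion. Hence $2\operatorname{cap}(G)\le\delta+1$.

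c) Consider the set of tuples consisting of a matrix $B$ and the initial points and periods of $K$ stable solutions with nonzero first harmonics. A stable solution has a locally unique smooth continuation in $B$, up to time shifts. Near each tuple, the point
$$([\hat x^a],\omega_a)_a\in(\mathbb{CP}^{N-1}\times\mathbb R)^K$$
is therefore a smooth function of $B$ alone. Countably many such neighborhoods cover all tuples. The source has dimension $|E|+N$, which is less than the dimension $K(2N-1)$ of the target. So the union of the images is null, and so is the corresponding set of repertoires. ∎

## Appendix C. Proofs of lemmata

### Proof of Lemma 1

If $\operatorname{Re}\nu\ge0$, then $\operatorname{Re}\phi(\nu)>1$, which gives the first claim. Part a) follows from $\operatorname{Im}\phi(\mathrm i\omega)=\omega\big(1-\varepsilon/(\varepsilon^2+\omega^2)\big)$.

The two roots sum to $\mu-1-\varepsilon$. So the second root has real part $\varepsilon^2/(\varepsilon^2+\omega^2)-\varepsilon$, which is negative for $\omega>\omega_0$. In particular $\mathrm i\omega$ is a simple root, which proves b). Under the perturbation in c), it moves to $\mathrm i\omega+\eta\zeta/\phi'(\mathrm i\omega)+o(\eta)$. ∎

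### Proof of Lemma 2

Put $n=3m$, so that $|\mathcal N_j|\ge2n+1$ for all $j$. We begin with the standard tight-set argument for count matroids [13].

**Tight sets.** Let $F_0$ be a maximal $n$-expanding subset of $V$. Call a nonempty $T\subseteq F_0$ *tight* if $|\mathcal N(T)|=|T|+n$. Since $|\mathcal N(\cdot)|$ is submodular, the union and the intersection of two intersecting tight sets are tight. So the maximal tight sets are disjoint.

For $j\notin F_0$, let $C_j$ be a minimal nonempty subset of $F_0\cup\{j\}$ with $|\mathcal N(C_j)|<|C_j|+n$. It contains $j$ and at least one other node. By minimality, for every $k\in C_j$ the set $C_j\setminus\{k\}$ is $n$-expanding, and
$$\mathcal N(C_j\setminus\{k\})=\mathcal N(C_j),\qquad|\mathcal N(C_j)|=|C_j|-1+n.\tag{8}$$
In particular $C_j\setminus\{j\}$ is tight.

For a maximal tight set $T$, let $R(T)$ consist of the $j\notin F_0$ with $C_j\setminus\{j\}\subseteq T$. Each $j\notin F_0$ lies in exactly one $R(T)$, and then $\mathcal N_j\subseteq\mathcal N(T)$.

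**The pairs.** There are two types.

*Type I.* If $|R(T)|\ge2$, form $\lfloor|R(T)|/2\rfloor$ disjoint pairs in $R(T)$, each with $T_p=T$. Then $Y_p=\mathcal N(T)$ has $|T_p|+n$ elements.

*Type II.* If $R(T)=\{j\}$, choose a minimal tight set $T^\circ\subseteq C_j\setminus\{j\}$ and a *partner* $i\in T^\circ$. Put $p=\{j,i\}$ and $T_p=C_j\setminus p$. Then $Y_p=\mathcal N(C_j)$ has $|T_p|+n+1$ elements.

Because the maximal tight sets are disjoint, the pairs are disjoint and no $T_p$ contains a paired node.

**Part a).** Let $k\in p$, and take $Z\subseteq\mathcal N_k$ with $|Z|=n$. In type I, (H) matches $T_p$ onto $Y_p\setminus Z$. In type II, (H) and (8) match $T_p\cup\{k\}$ onto $Y_p\setminus Z$, with $k$ matched into $\mathcal N_k$. In both cases every column in $Y_p\setminus\mathcal N_k$ is matched to a row in $T_p$, which gives full column rank. Therefore
$$|H_k|=|T_p|-|Y_p|+|\mathcal N_k|\ge n.$$

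**The set $F_0$ is $n$-expanding for $\mathcal N'$.** Within $F_0$, only the neighborhoods of type II partners change. Let $i$ be such a partner.

The $|T^\circ|-1$ rows of $L[T_p,Y_p\setminus\mathcal N_i]$ indexed by $T^\circ\setminus\{i\}$ are supported on $\mathcal N(T^\circ)\setminus\mathcal N_i$, which has $|T^\circ|+n-|\mathcal N_i|$ elements. So at least $|\mathcal N_i|-n-1=|H_i|$ of them lie in the span of earlier rows. It follows that $\mathcal N'_i\subseteq T^\circ$.

Now change the partners' neighborhoods one at a time. Just before the change at $i$, the set $T^\circ$ is still minimal tight, since none of its neighborhoods has changed. Suppose the change makes some $U\subseteq F_0$ violate the expansion inequality. Then $i\in U$, and $U\ne\{i\}$ because $|\mathcal N'_i|>n$.

The set $U\setminus\{i\}$ must then be tight before the change, and its neighborhood must contain $\mathcal N'_i$. That neighborhood has only $n$ nodes outside $U\setminus\{i\}$, so $\mathcal N'_i$ meets $U\setminus\{i\}$. Hence $T^\circ\cap(U\setminus\{i\})$ is a tight proper subset of $T^\circ$, a contradiction.

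**Part b).** From each pair delete one node outside $F_0$. This deletes all of $R(T)$ in type II. In type I it leaves $\lceil|R(T)|/2\rceil\le\frac23|R(T)|$ nodes of $R(T)$.

Let $U$ be a nonempty set of remaining nodes. If $U\subseteq F_0$, we are done. Otherwise, let $T^1,\dots,T^s$ be the maximal tight sets for which $R(T)$ meets $U$. All are of type I. Put
$$t=\sum_b|R(T^b)|,\qquad Y=\bigcup_b\mathcal N(T^b),\qquad Z=\mathcal N'(U)\setminus(U\cap F_0).$$

Let $\mathcal X$ be the kernel of a typical matrix for $(\mathcal N'_i)_{i\in F_0}$, and suppose $x\in\mathcal X$ vanishes on $Z$. The principal minor on $U\cap F_0$ is nonzero, so $x$ vanishes on all of $\mathcal N'(U)$. In particular, it vanishes on at least $n$ nodes of each $\mathcal N(T^b)$. Since $T^b$ is tight and its neighborhoods are unchanged, (H) shows that $x$ vanishes on $\mathcal N(T^b)$. Thus $|Z|\ge\dim\mathcal X|_Y$.

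The space $\mathcal X$ projects onto any $n$ coordinates by (H). It also projects onto the coordinates $V\setminus F_0$, and at least $t$ of these lie in $Y$. So $|Z|\ge\max(n,t)$, and
$$|\mathcal N'(U)|-|U|=|Z|-|U\setminus F_0|\ge|Z|-\tfrac23t\ge\tfrac13|Z|\ge m.$$

**Part c).** Let $U$ be nonempty and closed for $\mathcal N'$, and let $k\in U$ be paired. Put $\hat T=T$ if $k\in R(T)$, and $\hat T=T^\circ$ if $k$ is a type II partner. In both cases $\hat T$ is tight for $\mathcal N$ and meets $U$, and $\mathcal N_k\cup\mathcal N'(\hat T)\subseteq\mathcal N(\hat T)$.

The set $\mathcal N'(U\cap\hat T)\setminus(U\cap\hat T)$ has at least $n$ elements. It lies both in $U$ and in the $n$-element set $\mathcal N(\hat T)\setminus\hat T$. Hence $\mathcal N(\hat T)\subseteq U\cup\hat T$.

Adding all these sets $\hat T$ to $U$ therefore gives a set closed for $\mathcal N$. It contains the smallest nonempty closed set $V_0$ of $G$. Only nodes of $F_0$ were added, so $U\supseteq V_0\setminus F_0$. This last set is nonempty, because a nonempty closed set is not $n$-expanding. So the intersection of all nonempty $\mathcal N'$-closed sets is nonempty, and it is closed. ∎

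### Proof of Lemma 3

Let $R$ be the set of nodes deleted in Lemma 2b, and take generic profiles. Lemma 5 with empty label sets gives typical rows for $(\mathcal N'_i)_{i\notin R}$ that annihilate $W$. Together with the rows $e_j$, $j\in R$, they form a nonsingular matrix.

For $j\in R$, choose an $m$-element set $Z_j\subseteq\mathcal N'_j$ containing $j$. The rows of $W[Z_j,\mathcal I]^{-1}$ form a basis of $\mathbb C^{Z_j}$. Expand $e_j$ in this basis. By multilinearity of the determinant, we can replace each $e_j$ by one basis row and keep the matrix nonsingular. That row annihilates every column of $W$ but one, whose index we call $\lambda(j)$.

Let $U\subseteq V$ be nonempty. The rows indexed by $U$ are independent and supported on $\mathcal N'(U)$. They annihilate $m-|\lambda(U\cap R)|$ columns of $W$, and these columns are independent on $\mathcal N'(U)$. Hence
$$|U|\le|\mathcal N'(U)|-m+|\lambda(U\cap R)|.$$
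Giving the other node of each pair the opposite label yields (3). ∎

### Proof of Lemma 4

Since $|H_j|\ge m$, multiplication by $W$ maps $\mathbb R^{H_j}$ onto $\mathcal W=\{q\in\mathbb C^m:q_{-a}=\overline{q_a}\}$. The same holds for $j'$. As $\sigma\mathcal W+\sigma'\mathcal W=\mathbb C^m$, the last statement of the lemma follows.

Write the unknown row as $g^\kappa=\sigma\xi+\sigma'\xi'$ with $\xi,\xi'\in\mathbb R^{T_p}$. The row $\psi+g^\kappa(\mu I-B)$ is supported on $Y_p$. Its $\sigma$-component is
$$\rho(\xi,\xi')-\sum_{i\in T_p}\xi_ih_iL_i,$$
where $\rho$ is real affine and independent of $\kappa$. This component must vanish on $D=Y_p\setminus\mathcal N_j$.

By Lemma 2a, the restrictions $L_i|_D$ with $i\in T_p\setminus H_j$ form a basis of $\mathbb R^D$. For $k\in H_j$, we have $L_k|_D=\sum_{i<k}b_{ki}L_i|_D$ in this basis. Taking coordinates and dividing by $h_i$, the condition becomes
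$$\xi_i+\sum_{k\in H_j,\ k>i}b_{ki}\frac{h_k}{h_i}\,\xi_k-\frac{\rho_i(\xi,\xi')}{h_i}=0,\qquad i\in T_p\setminus H_j,$$
where the $\rho_i$ are the coordinates of $\rho|_D$. As $\kappa\to\infty$, these equations converge to $\xi_i=0$. In the same way, the equations for the $\sigma'$-component converge to $\xi'_i=0$ for $i\in T_p\setminus H_{j'}$.

Append the equation $(\sigma\xi+\sigma'\xi')W=gW$. The limiting real linear system has $g$ as a solution, and its linear part is onto by the first paragraph. So for large $\kappa$ the perturbed systems have solutions converging to $g$. ∎
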